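\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ical}{\mathcal{I}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A Short Proof of the Limit Theorem in Multiscale Change-Point Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Frick, Munk and Sieling on the asymptotic null distribution of the multiscale likelihood ratio statistic in exponential family regression. Short intervals are handled by Doob's maximal inequality and a union bound, long intervals by Donsker's theorem. No strong approximation or chaining is used, and the finiteness of the limit is proved rather than quoted.

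The argument also shows that the lower bound on the interval lengths in the original theorem can be dropped. In addition, we obtain finite sample bounds for over- and underestimating the number of change-points.
\end{abstract}

\maketitle

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent with
\begin{equation}\label{model}
Y_i\sim F_{\vt(i/n)},\qquad i=1,\dots,n,
\end{equation}
for a one-parameter exponential family $\{F_\theta\}$ and an unknown step function $\vt$. The estimator SMUCE of \citet{FMS}, cited below as FMS, has the fewest jumps among the step functions that pass a multiscale likelihood ratio test. Its threshold and its confidence statements rest on the main theorem of that paper, Theorem 2.1 in the numbering of the arXiv version. This theorem identifies the limit law of the test statistic at the true $\vt$, provided that only intervals with at least $nc_n$ observations are tested, where
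\begin{equation}\label{cutoff}
c_n\to0\qquad\text{and}\qquad nc_n/\log^3n\to\infty .
\end{equation}
We prove the same conclusion assuming only that $c_n\to0$.

\subsection{A deviation bound in place of a coupling}

Intervals with at least $\delta n$ points, for fixed $\delta>0$, are covered by Donsker's theorem. The difficulty lies in the shorter ones. We do not approximate these by Gaussian variables, but show directly that they do not matter.

Every interval of length at least $\ell$ contains one of at most $n/\ell$ grid points. Cutting it there writes the likelihood ratio against a fixed alternative as a product of two independent martingales, one running to the left and one to the right. Doob's inequality therefore controls both endpoints at once. The penalty in the statistic pays for the factor $n/\ell$, and what is left is summable over the scales.

\subsection{Literature survey and connections to existing work}

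The proof in FMS combines Donsker's theorem with three deeper results: the strong approximation of \citet{KMT}, the theorem of \citet{Shao} on standardized increments, and the chaining theorem of \citet[Thm.~6.1]{DS}. It also needs a third order expansion of the likelihood ratio, uniformly down to length $nc_n$. \citet{KMW} treat random fields by a coupling of maxima, for regions with many more than $\log^{12}n$ points. \citet[Prop.~3.2]{KM} need no smallest scale, but consider standardized sums of sub-Gaussian variables with an enlarged penalty.

Several ingredients of our argument are known. The separation of short and long intervals is standard, see \citet{DW08} and \citet{KM}, and Lemma~\ref{lem:long} is essentially the Donsker step of FMS. \citet{RW} observed, for binomial counts, that the root of the log likelihood ratio has exact sub-Gaussian tails. They deduced tightness of a penalized scan over a \emph{sparse} system of intervals from a union bound, whereas their result for the full system uses strong approximation. \citet[Thm.~2]{Wal} extended the tail bound to exponential families, and compared a sum over two fixed blocks with a Gamma variable. Slicing the sample size and using one exponential martingale per slice and sign is the peeling method, as in \citet{Gar}, where one endpoint is fixed. \citet{DW23} use related local bounds for goodness-of-fit tests. What we add is the two-endpoint bound of Lemma~\ref{lem:max}, which makes the union bound work for \emph{all} intervals, and its use in the limit theorem.

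\section{Theory}

This section states the results. They are proved in Section~\ref{sec:proofs}.

\subsection{Notation and model}

The family has densities $f_\theta(y)=\exp(\theta y-\psi(\theta))$, $y\in\R$, with respect to some measure, and is regular and minimal. Thus the natural parameter space $\Theta$ is an open interval, $\psi$ is smooth on it, and $F_\theta$ has mean $\dot\psi(\theta)$ and variance $\ddot\psi(\theta)>0$.

The function $\vt$ has change-points $\tau_1<\dots<\tau_K$ in $(0,1)$. With $\tau_0=0$ and $\tau_{K+1}=1$, it equals $\theta_k\in\Theta$ on $[\tau_k,\tau_{k+1})$, and we put $\lambda=\min_k(\tau_{k+1}-\tau_k)$. The $k$-th \emph{segment} consists of the indices $i\geq1$ with $i/n\in[\tau_k,\tau_{k+1})$; the index $n$ is assigned to the last segment. Let $\Ical$ be the set of nonempty discrete intervals contained in a segment.

For $I\in\Ical$ in the $k$-th segment, with $|I|$ points and sample mean $\overline Y_I$, the local log likelihood ratio is
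\[
T_I=\sup_{\theta\in\Theta}\sum_{i\in I}\log\frac{f_\theta(Y_i)}{f_{\theta_k}(Y_i)}=|I|\,J_k(\overline Y_I),
\qquad
J_k(y)=\sup_{\theta\in\Theta}\log\frac{f_\theta(y)}{f_{\theta_k}(y)} .
\]
With the penalty $p(h)=\sqrt{2\log(e/h)}$, the multiscale statistic is
\[
T_n(Y,\vt;c)=\max_{I\in\Ical,\ |I|\ge cn}Z_I,
\qquad Z_I=\sqrt{2T_I}-p(|I|/n).
\]

\subsection{Asymptotic null distribution}

For a standard Brownian motion $B$ set
\[
G(s,t)=\frac{|B(t)-B(s)|}{\sqrt{t-s}}-p(t-s)
\]
and
\[
M=\sup_{0\le s<t\le1}G(s,t),\qquad
M_\vt=\max_{0\le k\le K}\ \sup_{\tau_k\le s<t\le\tau_{k+1}}G(s,t).
\]

\begin{thm}\label{thm:main}
The variables $M$ and $M_\vt$ are almost surely finite. For every sequence $c_n\ge0$ with $c_n\to0$,
\[
T_n(Y,\vt;c_n)\stackrel{\mathcal D}{\longrightarrow}M_\vt .
\]
Moreover, there are independent copies $M_0,\dots,M_K$ of $M$ such that
\begin{equation}\label{bounds}
\max_{0\le k\le K}\left(M_k-\sqrt{2\log\frac1{\tau_{k+1}-\tau_k}}\right)\le M_\vt\le M .
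\end{equation}
\end{thm}

Under \eqref{cutoff} this gives Theorem 2.1 of FMS. The choice $c_n=0$, which FMS use in their simulations, is now covered as well.

\subsection{Exponential inequalities for the estimated number of change-points}

The results of this subsection are not needed for Theorem~\ref{thm:main}. Let $\hat K(q)$ be the least number of change-points of a step function $\hat\vt$ with $T_n(Y,\hat\vt;c_n)\le q$. FMS bound the probability of $\hat K(q)>K$ for finite $n$ only in the Gaussian case. Our estimate for short intervals gives such a bound for every family.

\begin{cor}[Overestimation bound]\label{cor:over}
There is an absolute constant $A$ such that for all $n$, $\vt$, $c_n\ge0$ and $q\ge0$,
\[
\Prob(\hat K(q)>K)\le\Prob(T_n(Y,\vt;c_n)>q)\le Ae^{-q^2/4}.
\]
\end{cor}

The opposite error also has a short proof. For $K\ge1$ let $\Delta=\min_k|\theta_k-\theta_{k-1}|$. Let $\underline v$ and $\overline v$ be the minimum and maximum of $\ddot\psi$ on a compact subinterval of $\Theta$ that contains all $\theta_k$.

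\begin{thm}[Underestimation bound]\label{thm:under}
Let $q\in\R$ and let $m\ge1$ be an integer with $nc_n\le m\le n\lambda/2$. Outside an event of probability at most
\[
2K\exp\left(\frac{(q+p(m/n))^2}{2}-\frac{m\underline v\Delta^2}{16}\right),
\]
every step function $\hat\vt$ with $T_n(Y,\hat\vt;c_n)\le q$ has a change-point in each of the $K$ disjoint intervals $(\tau_k-m/n,\tau_k+m/n)$, and hence $\hat K(q)\ge K$.
\end{thm}

The proofs in FMS treat the block lengths $n\lambda/2$ and $nc_n$ as integers and take the blocks to be disjoint. With the same convention, these two choices of $m$ give their Theorems 2.2 and 2.8, since their constant $C=\underline v^2/(32\overline v)$ is at most $\underline v/32$. Next, $m=\lfloor n\lambda/2\rfloor$ is admissible for large $n$ whenever $c_n\to0$. Together with Corollary~\ref{cor:over} this yields their Theorem 2.3, without the second condition in \eqref{cutoff}.

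\begin{cor}[Model selection consistency]
If $c_n\to0$, $q_n\to\infty$ and $q_n/\sqrt n\to0$, then $\Prob(\hat K(q_n)=K)\to1$.
\end{cor}

\section{Discussion}

\subsection{The smallest scale}

The lower bound in \eqref{cutoff} is needed in FMS because $\sqrt{2T_I}$ is replaced by a standardized sum, and this in turn by a Brownian increment. For standardized sums some cut-off is unavoidable, as the penalized maximum can diverge even for sub-Gaussian data \citep[Prop.~1.1]{KM}. The likelihood ratio itself has the right tails at every length, down to a single observation. This is why keeping it both shortens the proof and removes the assumption.

\subsection{Limitations}

The constant $A$ that comes out of the proof is far too large for choosing $q$ in practice. The argument also relies on independence and on the linear order of the design. Unlike the coupling of \citet{KMW}, it gives no rate of approximation in the form presented here.

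\section{Supplement: proofs}\label{sec:proofs}

Besides the portmanteau theorem we use three textbook facts. For the last two see \citet[Thms.~8.2 and 6.7]{Bil}.
\begin{itemize}
\item \emph{Doob's inequality.} A nonnegative martingale with mean one ever exceeds $e^x$ with probability at most $e^{-x}$.
\item \emph{Donsker's theorem.} For i.i.d.\ $X_i$ with mean $0$ and variance $1$, the polygon through the points $(j/n,\,n^{-1/2}\sum_{i\le j}X_i)$, $0\le j\le n$, converges in law to $B$ in $C[0,1]$.
\item \emph{Skorokhod's representation.} A sequence that converges in law in $C[0,1]$ has versions that converge almost surely.
\end{itemize}

\subsection{Large deviation estimates}

\begin{lem}\label{lem:max}
For all real $\ell>0$ and $z>0$,
\[
\Prob\left(\max_{I\in\Ical,\ |I|\ge\ell}\ \frac{\ell}{|I|}\,T_I>z\right)\le\frac{2n}{\ell}\,(1+z)\,e^{-z}.
\]
\end{lem}

\begin{proof}
An interval with $|I|\ge\ell$ contains a multiple of $\lceil\ell\rceil$, and $\{1,\dots,n\}$ contains at most $n/\ell$ such multiples. Fix one of them, $a$, lying in the $k$-th segment, say. Let $I$ range over the intervals in $\Ical$ with $a\in I$ and $|I|\ge\ell$, and put
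\[
E_\theta=\left\{\log\frac{f_\theta(\overline Y_I)}{f_{\theta_k}(\overline Y_I)}>\frac z\ell\ \text{ for some }I\right\}.
\]
It suffices to show that $\Prob(\bigcup_\theta E_\theta)\le2(1+z)e^{-z}$.

The logarithm is affine in $\overline Y_I$ with slope $\theta-\theta_k$. For $\theta>\theta_k$ we thus have $E_\theta=\{\max_I\overline Y_I>y_\theta\}$ with a constant $y_\theta$. These events are nested, and the probability of their union $\{\max_I\overline Y_I>\inf y_\theta\}$ is the supremum of their probabilities. The same holds for $\theta<\theta_k$, and $E_{\theta_k}$ is empty. Hence
\[
\Prob\Big(\bigcup_\theta E_\theta\Big)\le2\sup_\theta\Prob(E_\theta).
\]

Now fix $\theta$ and let $\xi_l=\log(f_\theta(Y_l)/f_{\theta_k}(Y_l))$. With $i$ and $j$ running through the $k$-th segment, set
\[
U=\max_{i\le a}\sum_{l=i}^{a}\xi_l,\qquad V=\max_{j\ge a}\sum_{l=a+1}^{j}\xi_l .
\]
On $E_\theta$ some $I$ satisfies $\sum_{l\in I}\xi_l>|I|z/\ell\ge z$, so that $U+V>z$. Within the segment the $e^{\xi_l}$ are independent with mean one. Thus $U$ and $V$ are independent, and by Doob's inequality each is stochastically dominated by a standard exponential variable. The sum of two independent standard exponentials exceeds $z$ with probability $(1+z)e^{-z}$, which therefore bounds $\Prob(E_\theta)$.
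\end{proof}

We apply this along the scales $\delta_j=e^{1-\sqrt j}$, which decrease from $\delta_1=1$ to $0$.

\begin{lem}[Short intervals]\label{lem:short}
Let $q>0$ and $b_j=qj^{1/4}/\sqrt2+q^2/4$. For all integers $n,r\ge1$,
\[
\Prob\left(\max_{I\in\Ical,\ |I|\le n\delta_r}Z_I>q\right)\le R_r(q):=2\sum_{j\ge r}(1+\sqrt j+b_j)\,e^{-b_j}.
\]
Moreover, $R_r(q)\to0$ as $r\to\infty$, and $R_1(q)\to0$ as $q\to\infty$.
\end{lem}

\begin{proof}
From $\sqrt{j+1}-\sqrt j\le1/(2\sqrt j)$ we get
\[
\frac{\delta_{j+1}}{\delta_j}\ge1-\frac1{2\sqrt j}\ge\frac12
\qquad\text{and}\qquad
\frac1{\delta_{j+1}}\le e^{\sqrt j-1/2}.
\]
Put $\ell=n\delta_{j+1}$ and suppose that $Z_I>q$ for some $I$ with $\ell<|I|\le n\delta_j$. Then $T_I>(q+p(\delta_j))^2/2=\sqrt j+2b_j$, and so
\[
\frac\ell{|I|}\,T_I>\Big(1-\frac1{2\sqrt j}\Big)(\sqrt j+2b_j)\ge\sqrt j-\frac12+b_j=:z .
\]
By Lemma~\ref{lem:max} this has probability at most $2(1+z)e^{-z}/\delta_{j+1}\le2(1+z)e^{-b_j}$. Summing over $j\ge r$ gives the bound. The series converges for every $q>0$, and its terms decrease to $0$ as $q\to\infty$. This gives the two limits.
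\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Define $M_\vt(\delta)$ like $M_\vt$, with the additional restriction $t-s\ge\delta$. Then $M_\vt(\delta)\uparrow M_\vt$ as $\delta\downarrow0$.

\begin{lem}[Long intervals]\label{lem:long}
For fixed $\delta\in(0,\lambda)$, $T_n(Y,\vt;\delta)$ converges in law to $M_\vt(\delta)$.
\end{lem}

\begin{proof}
Both variables are maxima of $K+1$ independent terms, one for each segment. So it suffices to treat the $k$-th segment, shifted to start at the origin. It consists of $N$ i.i.d.\ observations with mean $\mu$ and variance $\sigma^2$, say, where $N/n\to h=\tau_{k+1}-\tau_k>\delta$.

For $y$ near $\mu$ the supremum defining $J_k(y)$ is attained at $\dot\psi^{-1}(y)$, so that $J_k'(y)=\dot\psi^{-1}(y)-\theta_k$. Hence $J_k(\mu)=J_k'(\mu)=0$ and $J_k''(\mu)=\sigma^{-2}$, which gives
\begin{equation}\label{taylor}
\sqrt{2J_k(y)}=(1+o(1))\,|y-\mu|/\sigma\qquad\text{as }y\to\mu .
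\end{equation}
Extend the observations to an i.i.d.\ sequence, and let $W_n$ be the Donsker polygon of the $(Y_i-\mu)/\sigma$. For $I=\{i+1,\dots,j\}$, $s=i/n$ and $t=j/n$ we have
\[
\frac{\overline Y_I-\mu}{\sigma}=\frac{W_n(t)-W_n(s)}{\sqrt n\,(t-s)} .
\]
The statistic is thus a function of $W_n$, and we may assume that $W_n\to B$ uniformly, almost surely. On this event the last display tends to $0$ uniformly in $t-s\ge\delta$, and \eqref{taylor} yields $Z_I=G(s,t)+o(1)$, again uniformly. Finally, $G$ is uniformly continuous on $\{t-s\ge\delta\}\subset[0,1]^2$, and the admissible grid pairs $(s,t)$ converge in Hausdorff distance to $\{s\ge0,\ t\le h,\ t-s\ge\delta\}$. So the maxima converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $T_n=T_n(Y,\vt;c_n)$. We claim that for every $q\in\R$
\begin{equation}\label{sandwich}
\Prob(M_\vt>q)\le\liminf_{n\to\infty}\Prob(T_n>q)\le\limsup_{n\to\infty}\Prob(T_n>q)\le\Prob(M_\vt\ge q).
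\end{equation}
For fixed $\delta\in(0,\lambda)$ we eventually have $T_n\ge T_n(Y,\vt;\delta)$. By Lemma~\ref{lem:long} the lower limit is at least $\Prob(M_\vt(\delta)>q)$, and $\delta\downarrow0$ gives the first inequality.

For $q>0$ and $\delta_r<\lambda$, Lemmas~\ref{lem:short} and~\ref{lem:long} give
\[
\limsup_{n\to\infty}\Prob(T_n>q)\le\Prob(M_\vt(\delta_r)\ge q)+R_r(q)\le\Prob(M_\vt\ge q)+R_r(q),
\]
and $r\to\infty$ gives the last inequality.

For $q\le0$ the last inequality holds because $M_\vt\ge0$ almost surely. To see this, cut $[0,\tau_1]$ into $N$ equal parts and put $p_N=p(\tau_1/N)$, so that $Ne^{-p_N^2/2}=\tau_1/e$. Let $\varphi$ be the standard normal density and $\eps>0$. For large $N$, each of the $N$ independent standardized increments of $B$ exceeds $p_N-2\eps$ with probability at least $\eps\varphi(p_N-\eps)$. Therefore
\[
\Prob(M_\vt\le-2\eps)\le\exp\big(-N\eps\varphi(p_N-\eps)\big)
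=\exp\Big(-\frac{\eps\tau_1}{e\sqrt{2\pi}}\,e^{\eps p_N-\eps^2/2}\Big)\to0 .
\]

This proves \eqref{sandwich}. Its first inequality and Lemma~\ref{lem:short} show that $\Prob(M_\vt>q)\le R_1(q)\to0$ as $q\to\infty$. So $M_\vt$ is finite, and so is $M$, which is the case $K=0$. Convergence in law now follows from \eqref{sandwich}.

The upper bound in \eqref{bounds} is obvious. For the lower bound let $h_k=\tau_{k+1}-\tau_k$, and let $M_k$ be the functional $M$ of the process
\[
\big(B(\tau_k+h_kt)-B(\tau_k)\big)/\sqrt{h_k},\qquad 0\le t\le1 .
\]
These processes are independent standard Brownian motions. Since $p(h_ku)\le p(u)+\sqrt{2\log(1/h_k)}$, the supremum of $G$ over $\tau_k\le s<t\le\tau_{k+1}$ is at least $M_k-\sqrt{2\log(1/h_k)}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:over} and Theorem \ref{thm:under}}

\begin{proof}[Proof of Corollary \ref{cor:over}]
If $T_n(Y,\vt;c_n)\le q$, then $\hat K(q)\le K$ by definition. For $q\ge1$ we have $1+\sqrt j+b_j\le3q^2\sqrt j$ and $b_j\ge q^2/4+(q+j^{1/4})/3$. Lemma~\ref{lem:short} thus gives
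\[
\Prob(T_n(Y,\vt;c_n)>q)\le R_1(q)\le e^{-q^2/4}\cdot6q^2e^{-q/3}\sum_{j\ge1}\sqrt j\,e^{-j^{1/4}/3}\le Ae^{-q^2/4}.
\]
Taking $A\ge e^{1/4}$ covers $0\le q<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:under}]
As in FMS, attach to each $\tau_k$ the two blocks of indices with $i/n\in[\tau_k-m/n,\tau_k)$ and $i/n\in[\tau_k,\tau_k+m/n)$. Each block $I$ has $m$ points and lies in one segment. Let $\theta$ be its true parameter, let $h=\pm\Delta/4$ point towards the true parameter of the other block, and put $L(\eta)=\sum_{i\in I}\log f_\eta(Y_i)$. With $x=(q+p(m/n))^2/2$ define
\[
\Omega_I=\{L(\theta+2h)\ge L(\theta+h)-x\}.
\]
Markov's inequality for $\exp(L(\theta+2h)-L(\theta+h))$ gives
\[
\Prob(\Omega_I)\le\exp\Big(x-m\big[\psi(\theta+2h)-2\psi(\theta+h)+\psi(\theta)\big]\Big)\le\exp\big(x-m\underline v\Delta^2/16\big).
\]

Suppose that $T_n(Y,\hat\vt;c_n)\le q$ and that $\hat\vt$ has no change-point in $(\tau_k-m/n,\tau_k+m/n)$. Then $\hat\vt$ takes a single value $\hat\theta$ on both blocks at $\tau_k$. Choose a block $I$ whose parameter $\theta$ is farthest from $\hat\theta$. Seen from $\theta$, the value $\hat\theta$ lies at or beyond $(\theta_{k-1}+\theta_k)/2$, so $\theta+2h$ lies between $\theta+h$ and $\hat\theta$. Since $m\ge nc_n$, the block is tested, and $L(\hat\theta)\ge\sup L-x$. Concavity of $L$ now gives
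\[
L(\theta+2h)\ge\min\{L(\theta+h),L(\hat\theta)\}\ge L(\theta+h)-x .
\]
Hence one of the $2K$ events $\Omega_I$ occurs, and the union bound completes the proof.
\end{proof}

\end{document}
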